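# A JOINT CRITERION ON STEP SIZES AND WEIGHTS FOR WEAK CONVERGENCE OF AN ITERATIVE METHOD FOR EQUILIBRIUM PROBLEMS AND RELATIVELY NONEXPANSIVE MAPPINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the iteration of Cho and Kang for a monotone equilibrium problem and finitely many relatively nonexpansive mappings with a common solution. The Banach space is uniformly smooth and uniformly convex, with a weakly sequentially continuous duality mapping. Assuming that the weight of the current iterate stays away from $0$ and $1$, we give a necessary and sufficient condition on the step sizes and weights, taken together, for weak convergence to a solution of every such problem. For the weights of Cho and Kang, the condition is that $\sum r_n=\infty$ and that, for some $\kappa>0$, the sums of the step sizes $r_n$ over runs of consecutive steps with $r_n<\kappa$ are bounded.

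2020 Mathematics Subject Classification: 47H05, 47H09, 47J25.

Key words and phrases: equilibrium problem, relatively nonexpansive mapping, control sequence, weak convergence.

## 1. Introduction

Consider a nonempty closed convex set $C$ in a real Banach space $E$ and a function $f:C\times C\to\mathbb R$. The equilibrium problem for $f$ asks for a point of
$$EP(f)=\{p\in C: f(p,y)\ge0\ \text{ for all }y\in C\}.$$
Convex minimization and variational inequalities are special cases. One often wants a solution that also lies in the fixed point sets $F(T_1),\dots,F(T_N)$ of given mappings.

For one relatively nonexpansive mapping, Takahashi and Zembayashi [17] alternated a resolvent step of size $r_n$ with an averaging step. Cho and Kang [9] extended their weak convergence theorem to $N$ mappings, giving weight $\alpha_{n,i}$ to $T_i$ and weight $\alpha_{n,0}$ to the current iterate. Both theorems keep all these parameters away from zero. Related work treats countable families [4] and strongly convergent modifications [14].

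Much smaller parameters are allowed in simpler settings. In Hilbert space, $\sum r_n^2=\infty$ suffices for resolvent steps alone (Brézis and Lions [7]). A divergent series condition suffices for the Mann iteration of one nonexpansive mapping (Reich [15]). In finite dimensions, divergent sums of weights suffice for projections [1] and continuous cutters [8]. For projection methods in Hilbert space, sufficient conditions on variable weights and orders are given in [2, 16, 18]. We know of no published necessary and sufficient condition for the combined scheme.

In this paper we identify one pattern in the parameters, called a *relay*, which decides the question. We keep the assumptions of [9] on the space, the bifunction and the mappings, including weak sequential continuity of the duality mapping.

- If $\liminf\alpha_{n,0}>0$ and there is no relay, the iterates converge weakly. The limit is a common solution when $\sum_n r_n$ and all the series $\sum_n\alpha_{n,i}$ diverge (Theorem 3.1).
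- If $\sup\alpha_{n,0}<1$ and there is a relay, the same parameters produce a sequence without a weak limit for some problem in $\ell^2$ (Theorem 3.2).

For example, with the weights of [9], one may take $r_n=1$ on an arbitrarily sparse infinite set and let the other step sizes be summable. With those weights, no sequence $r_n\to0$ works for all problems, however slowly it decreases.

Three ideas in the proofs come from earlier work. Comparing weak cluster points by their distance to a solution is used for products of projections by Dye and Reich [10] and by Borodin and Kopecká [5]. The maximality argument is the ordering principle of Brézis and Browder [6]. The slowly turning, weakly null vectors follow Hundal [11].

## 2. Preliminaries

Let $E$ be uniformly smooth and uniformly convex, with normalized duality mapping $J:E\to E^*$. Both $J$ and $J^{-1}$ are uniformly continuous on bounded sets. The functional $\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2$ is at least $(\|x\|-\|y\|)^2$, vanishes only for $x=y$, and satisfies
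$$\phi(z,y)=\phi(z,x)+\phi(x,y)+2\langle z-x,Jx-Jy\rangle. \tag{2.1}$$
The generalized projection $\Pi_Dx$ is the minimizer of $\phi(\cdot,x)$ on a nonempty closed convex set $D$. We write $\rightharpoonup$ for weak convergence.

A mapping $T:C\to C$ with $F(T)\neq\emptyset$ is *relatively nonexpansive* if $\phi(p,Tx)\le\phi(p,x)$ for $p\in F(T)$ and $x\in C$, and if $z_n\rightharpoonup z$ and $\|z_n-Tz_n\|\to0$ imply $z\in F(T)$. The conditions on $f$ are the usual ones, required for all $x,y,z\in C$:

(A1) $f(x,x)=0$;

(A2) $f(x,y)+f(y,x)\le0$;

(A3) $\limsup_{t\downarrow0}f(tz+(1-t)x,y)\le f(x,y)$;

(A4) $f(x,\cdot)$ is convex and lower semicontinuous.

An *admissible problem* consists of a space $E$ as above with $J$ weakly sequentially continuous, a nonempty closed convex $C\subset E$, a bifunction $f$ satisfying (A1)–(A4), relatively nonexpansive mappings $T_1,\dots,T_N:C\to C$ with
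$$\mathcal F=EP(f)\cap F(T_1)\cap\dots\cap F(T_N)\ne\emptyset,$$
and a point $u_1\in E$. A *control* consists of numbers $r_n>0$ and $\alpha_{n,0},\dots,\alpha_{n,N}\ge0$ with $\sum_{i=0}^N\alpha_{n,i}=1$. Together they generate the iteration
$$\begin{cases}x_n\in C,\quad f(x_n,y)+\frac1{r_n}\langle y-x_n,Jx_n-Ju_n\rangle\ge0\quad\forall y\in C,\\[2pt] u_{n+1}=J^{-1}\big(\alpha_{n,0}Jx_n+\sum_{i=1}^N\alpha_{n,i}JT_ix_n\big).\end{cases} \tag{2.2}$$
The result we improve is the following.

**Theorem 2.1** (Cho and Kang [9, Theorem 3.1]). *Suppose that $\inf r_n>0$ and that*

(b) *all the weights lie in $(0,1)$, and $\liminf_n\alpha_{n,0}\alpha_{n,i}>0$ for $1\le i\le N$.*

*Then, for every admissible problem, $x_n\rightharpoonup z\in\mathcal F$, where $z=\lim\Pi_{\mathcal F}x_n$.*

An *interval* of indices is a finite set of consecutive positive integers. For a set $B$ of indices put
$$\mu_0(B)=\sup_{n\in B}r_n,\qquad \mu_i(B)=\sum_{n\in B}\alpha_{n,i}\quad(1\le i\le N),$$
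with value $0$ if $B$ is empty. The index $0$ in $\mu_0$ stands for the resolvent.

**Definition 2.2.** A *relay* for a control consists of a nonempty set $S\subset\{0,\dots,N\}$ and sequences $i_k,j_k\in S$ and $\tau_k\in[0,1]$ $(k\ge1)$ with the following two properties. First,
$$\sum_{k:\,i_k=i}\tau_k=\infty\quad\text{for every }i\in S. \tag{2.3}$$
Second, for every $m\ge1$ there are consecutive, adjacent intervals $B_0,\dots,B_m\subset[m,\infty)$, each with at least $m$ elements, such that for $1\le k\le m$:

(R1) $\mu_{j_k}(B_{k-1}\cup B_k)\le1/m$;

(R2) $\mu_{i_k}(B_k)\ge m\tau_k$ if $i_k\ne0$, and $\sum_{n\in B_k}\min\{r_n,1/m\}\ge\tau_k$ if $i_k=0$.

Thus every member of $S$ keeps being used, yet at each stage some member is almost switched off, and successive off periods have long overlaps. Deleting finitely many initial terms of a relay leaves a relay.

The simplest relays are detected by the following condition on the step sizes:
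$$\text{there are }\kappa>0,\ L\ge1\text{ with }\sum_{n\in B}r_n\le L\text{ for every interval }B\text{ such that }\mu_0(B)<\kappa. \tag{2.4}$$

**Lemma 2.3.** *If (2.4) fails, the control has a relay. If (2.4) holds, every relay has $j_k\neq0$ for infinitely many $k$.*

*Proof.* If (2.4) fails, there are intervals on which $r_n<1/m$ and $\sum r_n$ is arbitrarily large. By discarding an initial part, we may take them arbitrarily far out. From such an interval cut $m+1$ adjacent pieces with sums in $[1,2]$. This gives a relay with $S=\{0\}$ and $\tau_k=1$.

Suppose a relay has $j_k=0$ for all $k\ge k_0$. Then $0\in S$, and $r_n\le 1/m$ on $B_{k_0}\cup\dots\cup B_m$. By (R2) and (2.3), the sum of $r_n$ over this interval tends to infinity with $m$. So (2.4) fails. □

The next two lemmas are known.

**Lemma 2.4.** *For an admissible problem the following hold.*

1. ([12]) *If $\{y_n\}$ and $\{z_n\}$ are bounded and $\phi(y_n,z_n)\to0$, then $\|y_n-z_n\|\to0$.*
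2. ([13, 17]) *The sets $F(T_i)$ and $EP(f)$ are closed and convex, and the first line of (2.2) has exactly one solution.*
3. ([19]; [9, Lemma 2.8]) *For each ball in $E^*$ there is a continuous strictly increasing $g:[0,\infty)\to[0,\infty)$ with $g(0)=0$ such that every convex combination of points $\xi_0,\dots,\xi_N$ of the ball satisfies*
$$\Big\|\sum_l\alpha_l\xi_l\Big\|^2\le\sum_l\alpha_l\|\xi_l\|^2-\alpha_0\alpha_i\,g(\|\xi_0-\xi_i\|)\qquad(1\le i\le N).$$

**Lemma 2.5** ([3, Chapter 21]). *A monotone operator with nonempty graph in a Hilbert space has a maximal monotone extension whose range lies in the closed convex hull of the original range. A maximal monotone operator with bounded range has full domain.*

The remaining two lemmas are used only for Theorem 3.2. The first turns a suitable sequence into a component of an orbit of (2.2). In this lemma, sums over $i$ run from $1$ to $N$.

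**Lemma 2.6.** *Let a control satisfy $\sup\alpha_{n,0}<1$. Let $Q_1,\dots,Q_N$ be closed convex sets containing $0$ in a separable Hilbert space $Y$. Suppose that bounded sequences $y_n,v_n,w_{n,i}$ in $Y$ satisfy:*

1. $y_{n+1}+r_{n+1}v_{n+1}=y_n+\sum_i\alpha_{n,i}w_{n,i}$;
2. $\sum_n\big(r_n^2\|v_n\|^2+\sum_i\alpha_{n,i}\|w_{n,i}\|^2\big)<\infty$;
3. $\langle v_n,y_n\rangle=0$ *and* $\langle v_n,y_t\rangle+\langle v_t,y_n\rangle\le0$ *for all $n,t$;*
4. $\langle w_{n,i},z\rangle\ge-e_n$ *for $z\in Q_i$, where $e_n\geq0$ and $\sum e_n<\infty$;*
5. *for each $i\ge1$ there is a set $Z_i$ with $\mu_i(Z_i)<\infty$ such that all weak cluster points of $\{y_n\}_{n\notin Z_i}$ lie in $Q_i$.*

*Then there is an admissible problem, with $E=C$ a separable infinite-dimensional Hilbert space containing $Y$, for which $y_n$ is the orthogonal projection of $x_n$ onto $Y$.*

*Proof.* Put $\bar\alpha_n=1-\alpha_{n,0}$ and $\pi_n=\bar\alpha_n^{-1}\sum_i\alpha_{n,i}1_{Z_i}(n)$, so that $\sum\pi_n<\infty$. Enlarge $Y$ by an orthogonal unit vector $e$, and add $(1_{Z_i}(n)-\pi_n)e$ to $w_{n,i}$. The hypotheses persist, and now $\|w_{n,i}\|\ge1/2$ for all large $n\in Z_i$.

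Let $\varepsilon_n=2e_n+2n^{-2}$. Starting from a large $\gamma_1$, define
$$\gamma_{n,i}=\big(\gamma_n^2+\|y_n\|^2-\|y_n+w_{n,i}\|^2-\varepsilon_n\big)^{1/2},\qquad \gamma_{n+1}=\alpha_{n,0}\gamma_n+\sum_i\alpha_{n,i}\gamma_{n,i}.$$
There is $M\ge1$, independent of $\gamma_1$, such that whenever $\gamma_n\ge M$ these numbers are defined and $|\gamma_{n,i}-\gamma_n|\le M\|w_{n,i}\|+\varepsilon_n$. Put $\xi_n=(y_n,\gamma_n)$ and $\eta_{n,i}=(w_{n,i},\gamma_{n,i}-\gamma_n)$. Then $2\langle\xi_n,\eta_{n,i}\rangle=-\varepsilon_n-\|\eta_{n,i}\|^2$, so (1) and (3) give
$$\|\xi_n\|^2-\|\xi_{n+1}\|^2=\bar\alpha_n\varepsilon_n+\sum_i\alpha_{n,i}\|\eta_{n,i}\|^2-\Big\|\sum_i\alpha_{n,i}\eta_{n,i}\Big\|^2+r_{n+1}^2\|v_{n+1}\|^2 .$$
The right side is positive. By (2), it is dominated by a summable sequence independent of $\gamma_1$. For large $\gamma_1$, induction therefore shows that $\gamma_n\ge M$ for all $n$ and that $\|\xi_n\|$ decreases strictly.

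Join successive vectors of the standard basis of $\ell^2$ by quarter circles. Walking along this curve with steps of arc length $\theta/n$ gives unit vectors $h_n\rightharpoonup0$ with $\|h_{n+1}-h_n\|\le\theta/n$. In $E=Y\oplus\ell^2$ put
$$x_n=(y_n,\gamma_nh_n),\qquad x_{n,i}=\Big(y_n+w_{n,i},\ \gamma_{n,i}h_{n+1}+\frac{\alpha_{n,0}}{\bar\alpha_n}\gamma_n(h_{n+1}-h_n)\Big).$$
The $x_n$ are distinct and lie outside $Y$. With $u_n=x_n+r_nv_n$ we have $u_{n+1}=\alpha_{n,0}x_n+\sum_i\alpha_{n,i}x_{n,i}$. Since $2\langle h_{n+1},h_{n+1}-h_n\rangle=\|h_{n+1}-h_n\|^2$, a small $\theta>0$ ensures
$$\|x_{n,i}\|^2\le\|x_n\|^2-2e_n-n^{-2}.$$
By (4), $\|x_{n,i}-z\|<\|x_n-z\|$ for $z\in Q_i$.

Set $T_ix_n=x_{n,i}$, and let $T_i$ be the metric projection onto $Q_i$ at all other points. Then $F(T_i)=Q_i$, and $T_i$ does not increase the distance to any point of $Q_i$. Suppose $z_l\rightharpoonup z$ and $z_l-T_iz_l\to0$. If infinitely many $z_l$ lie outside $\{x_n\}$, then $z\in Q_i$ because $Q_i$ is weakly closed. Otherwise $z_l=x_{n_l}$ for large $l$, where necessarily $n_l\to\infty$ and eventually $n_l\notin Z_i$. Then $z\in Q_i$ by (5). So $T_i$ is relatively nonexpansive.

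By (3), the pairs $(x_n,v_n)$ together with $(0,0)$ form a monotone set. Lemma 2.5 extends it to a maximal monotone operator $A$ with bounded range and full domain. Put $f(x,y)=\max_{v\in Ax}\langle v,y-x\rangle$. Conditions (A1), (A2) and (A4) are immediate. Condition (A3) follows because the range of $A$ is bounded and its graph is sequentially norm-weak closed. Finally, $0\in\mathcal F$, and $f(x_n,y)\ge\langle v_n,y-x_n\rangle$ is the first line of (2.2). □

The second lemma supplies the path that a divergent orbit will follow.

**Lemma 2.7.** *Let $S$ be finite and nonempty, let $i_k,j_k\in S$ and $\tau_k\ge0$ satisfy (2.3), and let $L\ge1$. There are numbers $\sigma_k\ge0$ and vectors $q_k,b_k,c_k,P_k$ in a separable Hilbert space $H$ such that*
$$q_{k+1}=q_k+b_k+c_k+\tau_k\sigma_kP_k$$
*and the cells $\Gamma_k=q_k+[0,1]b_k+[0,1]c_k+[0,1]\tau_k\sigma_kP_k$ have the following properties for all $k,l\ge1$.*

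(P1) *$q_1\ne0$. The cells and the vectors $c_k$, $\sigma_kP_k$ are uniformly bounded. Every sequence $y_k\in\Gamma_k$ is weakly null.*

(P2) *If $y\in\Gamma_l$, then $\langle q_1,y\rangle\ge0$, $\langle b_k,y\rangle\ge0$ and $\langle c_k,y\rangle>0$.*

(P3) *If $l\ge k$ or $i_k\notin\{j_l,j_{l+1}\}$, then $\langle P_k,y\rangle\ge0$ for $y\in\Gamma_l$.*

(P4) *$L\sigma_k\langle P_k,y\rangle+\langle c_l,y'\rangle\ge0$ for $y\in\Gamma_l$ and $y'\in\Gamma_k$.*

(P5) *For each $l$, $\sup_k\sup_{y\in\Gamma_l}|\langle P_k,y\rangle|<\infty$ and $\inf\{\langle P_k,q_l\rangle:i_k\ne j_l\}>0$.*

*Proof.* Put $\theta_s=\sum_{l<s}1/l$, $\beta_s=\cosh(1/s)$ and $R_s=\prod_{l<s}\beta_l^3$. The sequence $R_s$ is bounded. In $L^2(0,\infty)$ let $a_s(x)=\sqrt2R_se^{\theta_s}\exp(-e^{2\theta_s}x)$. Then
$$\langle a_s,a_t\rangle=\frac{R_sR_t}{\cosh(\theta_s-\theta_t)}>0,$$
and hence $a_s\rightharpoonup0$. Split $a_{s+1}-a_s=D_s+D_s'$, where
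$$D_s=\beta_s^{-1}a_{s+1}-a_s,\qquad D'_s=(1-\beta_s^{-1})a_{s+1}.$$
The formula for the inner products gives $\langle D_s,a_t\rangle>0$ for $t\ge s$. Consider the compact convex sets
$$A_t=\{\xi a_t+\eta a_{t+1}:\ \xi,\eta\ge0,\ \tfrac12\le\xi+\eta\le2\}.$$
The functionals given by $a_1$, by any $D'_s$, and by $D_s$ with $s\le t$ all have positive minima on $A_t$.

Let $U$ have orthonormal basis $\{e_{s,j}:s\ge1,\ j\in S\}$, and let $U_s$ be the span of the $e_{t,j}$ with $t\le s$. Put $H=L^2(0,\infty)\oplus U$, $\nu=|S|$ and $R=1+2\sup\|a_s\|$.

We partition the indices $k$ into successive intervals $I_1,I_2,\dots$, and construct $W_{s,i}\in U_s$ with $\sum_{i\in S}W_{s,i}=0$. Start with $W_{0,i}=0$ and $\varepsilon_0=1$. At stage $s$, put $V_{s,i}=D_s+W_{s-1,i}$ and make the following choices in order.

(i) Choose $\delta_s\in(0,1/s]$ so small that, for $y\in A_s$ and $\omega\in U$ with $\|\omega\|\le\delta_s$,
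$$\langle V_{t,i},y+\omega\rangle>0\ \ (t\le s,\ i\in S),\qquad\langle a_1,y\rangle\ge\delta_s,\qquad\langle c_l,y\rangle\ge2\delta_s\ \ (l\in I_1\cup\dots\cup I_{s-1}).$$

(ii) Choose an integer $n_s\ge1$ with $\sum_i\|W_{s-1,i}\|\le\nu n_s\delta_s/2$. Take $\nu n_s$ successive finite batches of new indices, assigned cyclically to the members of $S$. In a batch assigned to $i$, choose $\sigma_k\ge0$, equal to zero unless $i_k=i$, so that
$$LR\,\sigma_k\|V_{s,i}\|\le\delta_s,\qquad\sum_{k\text{ in the batch}}\tau_k\sigma_k=\frac1{\nu n_s}.$$
By (2.3) this is possible if the batch is long enough. Append one more index, with $\sigma_k=0$. These indices form $I_s$. For $k\in I_s$ put $P_k=V_{s,i_k}$ and $c_k=D_s'/(2|I_s|)$.

(iii) Choose $0<\varepsilon_s\le\min\{\varepsilon_{s-1},\delta_s/2\}$ with $\langle c_k,y\rangle\ge2\varepsilon_s$ for $k\in I_s$ and $y\in A_s$. Put $\zeta_k=\varepsilon_se_{s,j_k}$ for $k\in I_s$.

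(iv) Put $W_{s,i}=W_{s-1,i}+M_s\big(\sum_{j\in S}e_{s,j}-\nu e_{s,i}\big)$, where
$$M_s\varepsilon_s=1+R\big(\sup_t\|D_t\|+\max_i\|W_{s-1,i}\|\big).$$

Finally, let $q_1=a_1+\zeta_1$ and $b_k=c_k+\zeta_{k+1}-\zeta_k$.

Over $I_s$, the vectors $\tau_k\sigma_kP_k$ add up to $D_s$ and the vectors $2c_k$ add up to $D'_s$. Hence $q_k=a_s+\zeta_k$ at the first index of $I_s$. For $k\in I_s$, the $L^2$ component of each point of $\Gamma_k$ lies in $a_s+[0,1]D_s+[0,1]D'_s\subset A_s$. The vectors $W_{s-1,i}$ cancel over each complete cycle of batches. It follows that every vertex of $\Gamma_k$ has the form
$$y=\bar y+o+\varepsilon_te_{t,j},\qquad \bar y\in A_t,\quad o\in U_{t-1},\quad\|o\|\le\delta_t/2,\quad j\in\{j_k,j_{k+1}\}. \tag{2.5}$$
Here $t=s$, except that $t=s+1$ for the vertices $q_{k+1}$ and $q_{k+1}-c_k$ of the last cell of $I_s$. Call $t$ the *level* of the vertex and $j$ its *label*. The label of $q_k$ is $j_k$. In particular $\|y\|\le R$, and (P1) follows.

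It suffices to check (P2), (P3) and (P5) at vertices. Let $k\in I_s$, and let $y$ be a vertex of any cell, of level $t$ and label $j$. Then $\langle c_k,y\rangle>0$, and $\langle q_1,y\rangle\ge0$ by (i). The number $\langle\zeta_{k+1}-\zeta_k,y\rangle$ is zero if $t<s$, at least $-2\varepsilon_s$ if $t=s$, and at least $-2\delta_t$ if $t>s$. With (i) and (iii), this proves (P2).

If $s\le t$, then $\langle V_{s,i},y\rangle>0$ by (i). If $s>t$, then
$$\langle V_{s,i},y\rangle=\langle D_s,y\rangle+\langle W_{t,i},y\rangle.$$
This is bounded in $s$, and by (iv) it is at least $1$ when $i\ne j$. These facts give (P3) and (P5).

For (P4), let $k\in I_s$. The inner product $\langle P_k,y\rangle$ can be negative only if $l$ precedes $I_s$. In that case $L\sigma_k\langle P_k,y\rangle\ge-\delta_s$ by (ii), while $\langle c_l,y'\rangle\ge2\delta_s$ by (i). □

## 3. Main results

**Theorem 3.1.** *Suppose that a control has no relay and satisfies $\liminf\alpha_{n,0}>0$. Then, for every admissible problem, the sequence $\{x_n\}$ in (2.2) converges weakly to a point $z$. If moreover*
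$$\sum_nr_n=\infty\qquad\text{and}\qquad\sum_n\alpha_{n,i}=\infty\quad(1\le i\le N), \tag{3.1}$$
*then $z\in\mathcal F$ and $\Pi_{\mathcal F}x_n\to z$ in norm.*

*Proof.* By Lemma 2.3, condition (2.4) holds with some $\kappa$ and $L$. Fix $p\in\mathcal F$ and put
$$\psi(y)=\phi(p,y),\qquad\Delta_n=Ju_n-Jx_n,\qquad\rho_{n,i}=\|JT_ix_n-Jx_n\|.$$
We shall show that $\psi$ cannot decrease from one weak cluster point to a later one.

**Step 1. Basic estimates.** For $z\in C$, (2.2), (A2), (2.1) and convexity of $\|\cdot\|^2$ give
$$\langle z-x_n,\Delta_n\rangle\le-r_nf(z,x_n), \tag{3.2}$$
$$\phi(z,x_n)=\phi(z,u_n)-\phi(x_n,u_n)+2\langle z-x_n,\Delta_n\rangle, \tag{3.3}$$
$$\phi(z,u_{n+1})\le\alpha_{n,0}\phi(z,x_n)+\sum_{i=1}^N\alpha_{n,i}\phi(z,T_ix_n). \tag{3.4}$$
Thus $\psi(u_{n+1})\le\psi(x_n)\le\psi(u_n)-\phi(x_n,u_n)$. So $\psi(u_n)$ converges, the sequences $x_n,u_n,T_ix_n$ are bounded, $\|x_n-u_n\|\to0$ and $\Delta_n\to0$.

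By Lemma 2.4(3), for each $i$ we may subtract $\alpha_{n,0}\alpha_{n,i}g(\rho_{n,i})$ from the right side of (3.4). Therefore
$$\sum_n\alpha_{n,i}\,g(\rho_{n,i})<\infty\qquad(1\le i\le N). \tag{3.5}$$

Let $K$ be the closed convex hull of $p$ and the $x_n$. It is separable and weakly compact, so its weak topology is given by a metric $d$ with $d(x,y)\le\|x-y\|$. Put $F_0=EP(f)\cap K$ and $F_i=F(T_i)\cap K$. Write $F_S=\bigcap_{i\in S}F_i$, with $F_\emptyset=K$.

Let $B^m=[s_m,t_m)$ be intervals with $s_m\to\infty$. Say that $i\ge1$ is *idle* on them if $\sum_{n\in B^m}\alpha_{n,i}\rho_{n,i}\to0$. We need two facts.

(F1) If $i\ge1$ and $\mu_i(B^m)$ is bounded, then $i$ is idle.

(F2) If $0\le j\le N$ and $d(x_n,F_j)\ge\delta>0$ for all $n\in B^m$ and all $m$, then $\mu_j(B^m)\to0$.

Fact (F1) follows from (3.5), because $\rho_{n,i}\le\varepsilon+M_\varepsilon g(\rho_{n,i})$ for each $\varepsilon>0$ and a suitable constant $M_\varepsilon$. In particular $\alpha_{n,i}\rho_{n,i}\to0$. Hence $Ju_{n+1}-Jx_n\to0$ and
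$$\|x_{n+1}-x_n\|\to0. \tag{3.6}$$

For (F2) with $j\ge1$, relative nonexpansiveness and compactness of $K$ show that $\rho_{n,j}$ has a positive lower bound on $\{n:d(x_n,F_j)\ge\delta\}$. Now apply (3.5).

For $j=0$, since $\Delta_n\to0$, it suffices to find a positive lower bound for $\|\Delta_n\|/r_n$ on the corresponding set. If there were none, (3.2) and (A4) would give $q\in K\setminus F_0$ with $f(y,q)\le0$ for all $y\in C$. For $y_t=ty+(1-t)q$ we would have $0=f(y_t,y_t)\le tf(y_t,y)$. Then (A3) gives $q\in EP(f)$, a contradiction.

**Step 2. Passages between cluster points.** Define
$$\lambda_n=\min\{r_n,\|\Delta_n\|^{1/2}\},\qquad\ell_n(z)=\langle z-x_n,\Delta_n\rangle/\lambda_n,$$
with $\ell_n=0$ if $\Delta_n=0$. Then $\lambda_n\to0$. For $z\in K$, (3.2) gives
$$\ell_n(z)\le\max\{-f(z,x_n),\ \|z-x_n\|\,\|\Delta_n\|^{1/2}\}.$$
The function $f(z,\cdot)$ is weakly lower semicontinuous on $K$ and vanishes at $z$. This has two consequences. First, $\Psi(z)=\max\{0,\sup_n\ell_n(z)\}$ is finite on $K$; it is also norm lower semicontinuous. Second:

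(F3) For $z\in K$ and $\varepsilon>0$ there is $\eta>0$ such that $\ell_n(z)\le\varepsilon$ for all large $n$ with $d(x_n,z)<\eta$.

A *passage* from $q$ to $q'$ is a sequence of possibly empty intervals $B^m=[s_m,t_m)$, with $s_m\le t_m$, such that
$$s_m\to\infty,\qquad x_{s_m}\rightharpoonup q,\qquad x_{t_m}\rightharpoonup q',$$
and $\sum_{n\in B^m}\lambda_n$ has a limit in $[0,\infty]$. This limit is its *duration*. For $S\subset\{0,\dots,N\}$, it is an *$S$-passage* if every $i\ge1$ outside $S$ is idle and, when $0\notin S$, the duration is finite.

Let $\mathcal R_S$ be the set of triples $(q,q',t)$ for which some $S$-passage from $q$ to $q'$ has duration at most $t$. Here $t$ ranges over $[0,\infty]$ if $0\in S$, and over $[0,\infty)$ otherwise. The set $\mathcal R_S$ is closed, where $K$ carries the metric $d$. Indeed, given a convergent sequence of triples, select one sufficiently late interval from each corresponding passage and pass to a subsequence.

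Consider a passage from $q$ to $q'$ and a point $z\in K$ such that every $i\ge1$ with $z\notin F_i$ is idle. For those $i$ we have $\phi(z,T_ix_n)\le\phi(z,x_n)+M\rho_{n,i}$ with a constant $M$. Sum (3.3) and (3.4) over $B^m$ and subtract $\psi(u_{t_m})-\psi(u_{s_m})$, which tends to $0$. Weak sequential continuity of $J$ yields
$$\langle z-p,Jq-Jq'\rangle\le\liminf_m\sum_{n\in B^m}\lambda_n\ell_n(z). \tag{3.7}$$
The right side is at most $0$ if $z\in F_0$, by (3.2). It is at most $t\Psi(z)$ if the duration is at most $t<\infty$. For $z=q$ we shall combine (3.7) with the following case of (2.1):
$$2\langle q-p,Jq-Jq'\rangle=\psi(q)+\phi(q,q')-\psi(q'). \tag{3.8}$$

To *cut a passage at radius* $\eta>0$, split $B^m$ at the first $n\ge s_m$ with $d(x_n,q)\ge\eta$ or $n=t_m$. After taking a subsequence, we obtain passages from $q$ to some $\hat q$ and from $\hat q$ to $q'$, whose durations add up to the original one. On the first of them $d(x_n,q)<\eta$. By (3.6), either $\hat q=q'$, or $d(q,\hat q)=\eta$ and the lengths of the first intervals tend to infinity.

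We prove the following statement by induction on $|S|$.

$\mathcal P(S)$: *every $S$-passage from $q$ to $q'$ satisfies $\psi(q)\le\psi(q')$.*

**Step 3. Strict increase.** *Assume $\mathcal P(S)$. If an $S$-passage from $q$ to $q'\ne q$ has duration $0$, or has $q\in F_0$, then $\psi(q)<\psi(q')$.*

Cut at a radius smaller than every nonzero distance $d(q,F_i)$. Then $\hat q\ne q$. By (F2) and (F1), each $i\ge1$ with $q\notin F_i$ is idle on the first part. So (3.7), (3.8) and $\mathcal P(S)$ give
$$\psi(q)+\phi(q,\hat q)\le\psi(\hat q)\le\psi(q').$$

**Step 4. Reaching $F_S$.** *Assume $\mathcal P(S')$ for all proper subsets $S'$ of $S$. Let $(q,q',t)\in\mathcal R_S$ and $\psi(q)>\psi(q')$. Then there are $\tilde q\in F_S$ and $t',t''$ with*
$$\psi(q)\le\psi(\tilde q),\qquad(q,\tilde q,t'),\ (\tilde q,q',t'')\in\mathcal R_S,\qquad t'+t''\le t.$$

If $q\in F_S$, take $\tilde q=q$. Otherwise put $q_0=q$ and cut repeatedly as follows. Given $q_k\notin F_S$, let $\delta_k=\max_{j\in S}d(q_k,F_j)$, attained at $j_{k+1}$. Cut the remaining passage at radius $\delta_k/4$. Denote the first part by $B^m_k$, its end point by $q_{k+1}$ and its duration by $\theta_k$. Refine the subsequence so that every $\mu_i(B_k^m)$ has a limit in $[0,\infty]$.

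By (F2), $\mu_{j_{k+1}}(B_k^m)\to0$. By (F1) or (2.4), this part is an $(S\setminus\{j_{k+1}\})$-passage. Hence $\psi(q_k)\le\psi(q_{k+1})$, and so $q_{k+1}\neq q'$. Consequently
$$d(q_k,q_{k+1})=\delta_k/4,\qquad |B_k^m|\to\infty,\qquad \tfrac34\delta_k\le\delta_{k+1}\le\tfrac54\delta_k.$$
The construction therefore continues for ever, and we pass to a diagonal subsequence in $m$. On $B^m_k\cup B^m_{k+1}$ we have $d(x_n,q_k)\le\frac9{16}\delta_k$. By (F2),
$$\mu_{j_{k+1}}(B_k^m\cup B_{k+1}^m)\to0. \tag{3.9}$$

Put $\tau_k^0=\min\{1,\theta_k/2\}$. For $i\ge1$, put $\tau_k^i=1$ if $\mu_i(B_k^m)\to\infty$, and $\tau^i_k=0$ otherwise. Suppose that $\sum_k\tau_k^i=\infty$ for every $i\in S$. Divide the indices $k\ge1$ into finite stretches, assigned cyclically to the members of $S$, with $\sum\tau_k^i\ge1$ on each stretch assigned to $i$. On such a stretch set $i_k=i$ and $\tau_k=\tau_k^i$. This is a relay: for each prescribed accuracy, (R1) follows from (3.9), and (R2) follows from the definition of $\tau_k^i$, since $\lambda_n\le r_n$ and $\lambda_n\to0$. That contradicts the hypothesis.

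Hence $\sum_k\tau_k^i<\infty$ for some $i\in S$. Put $S'=S\setminus\{i\}$ and $\Theta_k=\sum_{l\ge k}\theta_l$. Joining successive parts, and using (F1) when $i\ge1$, we find $k_0$ such that
$$(q_k,q_l,\Theta_k)\in\mathcal R_{S'}\qquad(k_0\le k\le l), \tag{3.10}$$
with $\Theta_{k_0}<\infty$ if $0\notin S'$. We claim that $\{q_k\}$ converges weakly.

Suppose first that $\Theta_k\to0$. By (3.10) and closedness, any two cluster points of $\{q_k\}$ are joined in both directions by $S'$-passages of duration $0$. By Step 3 they coincide.

Otherwise $\Theta_k=\infty$ for all $k$, and $0\in S'$. By (2.4), $\lim_m\mu_0(B_k^m)\ge\kappa$ for infinitely many $k$. For each such $k\geq k_0$, choose $n_m\in B_k^m$ with $r_{n_m}\ge\kappa/2$ for large $m$. Let $y_k$ be a weak cluster point of $\{x_{n_m}\}$. By (F2), $y_k\in F_0$. There are $S'$-passages from $q_l$ to $y_k$ for $k_0\le l\le k$, and from $y_k$ to $q_l$ for $l>k$.

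Fix a cluster point $y\in F_0$ of these $y_k$. By closedness, $y$ is joined in both directions by $S'$-passages to each cluster point of $\{q_k\}$. By $\mathcal P(S')$ and Step 3, each of them equals $y$. This proves the claim.

Let $\tilde q$ be the limit. Since $\delta_k=4d(q_k,q_{k+1})\to0$, we have $\tilde q\in F_S$. By (3.10), closedness and $\mathcal P(S')$,
$$\psi(q)\le\psi(q_{k_0})\le\psi(\tilde q).$$
Splitting the original passage at $q_k$ and letting $k\to\infty$ gives $t'$ and $t''$.

**Step 5. Proof of $\mathcal P(S)$.** Assume the statement for all proper subsets of $S$. Suppose that $(q,q',t)\in\mathcal R_S$ and $\psi(q)>\psi(q')$. By Step 4 we may assume $q\in F_S$. If $0\in S$, then (3.7) with $z=q$ and (3.8) give a contradiction.

Let $0\notin S$, so that $t<\infty$. Choose $\varepsilon>0$ with $\psi(q)-2\varepsilon t>\psi(q')$. On the compact set
$$X=\{(y,s)\in F_S\times[0,t]:(y,q',s)\in\mathcal R_S\}$$
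consider the bounded function $G(y,s)=\psi(y)-2\varepsilon s$. Write $(y,s)\preceq(y',s')$ if $s'\le s$, $G(y,s)\le G(y',s')$, and
$$\langle z-p,Jy-Jy'\rangle\le(s-s')\Psi(z)\qquad\text{for all }z\in F_S.$$
This relation is reflexive and transitive.

We show that every increasing sequence $(y_k,s_k)$ has an upper bound. Pass to a subsequence converging to $(y,s)\in X$. Weak sequential continuity of $J$ gives
$$\langle z-p,Jy_k-Jy\rangle\le(s_k-s)\Psi(z)\qquad(z\in F_S). \tag{3.11}$$
The set $F_S$ is bounded, convex and complete in norm. By Baire's theorem, $\Psi$ is bounded on a nonempty relatively norm-open subset of it. So there are $z_0\in F_S$ and $\beta\in(0,1)$ such that $\Psi$ is bounded on $(1-\beta)z_0+\beta F_S$.

Take $z=(1-\beta)z_0+\beta y_k$ in (3.11). Then $z-p$ is $\beta(y_k-y)$ plus a fixed vector, and $Jy_k\rightharpoonup Jy$. Hence
$$\phi(y_k,y)+\phi(y,y_k)=2\langle y_k-y,Jy_k-Jy\rangle\to0.$$
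Thus $y_k\to y$ in norm and $G(y_k,s_k)\to G(y,s)$. So $(y,s)$ is an upper bound.

We now argue as in [6]. Starting from $(q,t)$, choose at the $k$th stage a successor at which $G$ is within $1/k$ of its supremum over all successors. Let $(y,s)$ be an upper bound of this sequence. Then no successor of $(y,s)$ has a larger value of $G$, and $G(y,s)>\psi(q')$.

Take an $S$-passage from $y$ to $q'$ of duration at most $s$, and cut it at the radius given by (F3) for $y$ and $\varepsilon$. Let the first part end at $\hat y$ and have duration $s_1$. By (3.7) and (3.8),
$$\psi(\hat y)\ge\psi(y)+\phi(y,\hat y)-2\varepsilon s_1\ge G(y,s)>\psi(q'). \tag{3.12}$$
So $\hat y\neq q'$, and therefore $\hat y\ne y$. Step 4 gives $\tilde y\in F_S$ with $\psi(\tilde y)\ge\psi(\hat y)$ and
$$(\hat y,\tilde y,s_2),\ (\tilde y,q',s_3)\in\mathcal R_S,\qquad s_1+s_2+s_3\le s.$$
Then $(\tilde y,s_3)\in X$, and $G(\tilde y,s_3)>G(y,s)$ by (3.12). Applying (3.7) from $y$ to $\hat y$ and from $\hat y$ to $\tilde y$ shows that $(y,s)\preceq(\tilde y,s_3)$. This contradiction completes the induction.

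**Step 6. Conclusion.** Take $S=\{0,\dots,N\}$. Any two weak cluster points of $\{x_n\}$ are joined in both directions by $S$-passages, so $\psi$ has the same value at all of them.

If $\sum r_n<\infty$, all durations are $0$. If $\sum r_n=\infty$, then (2.4) gives $r_n\ge\kappa$ infinitely often, so by (F2) some cluster point lies in $F_0$. In both cases Step 3 shows that there is only one cluster point. Thus $x_n\rightharpoonup z$.

Assume (3.1). We have just seen that $z\in F_0$. For $i\ge1$ there are arbitrarily late intervals $B$ with $\mu_i(B)\ge1$, so (F2) gives $z\in F_i$. Hence $z\in\mathcal F$.

Put $z_n=\Pi_{\mathcal F}x_n$. For $m\ge n$, Step 1 applied with $z_n$ in place of $p$ gives $\phi(z_n,x_m)\le\phi(z_n,x_n)\le\phi(z,x_n)$. Letting $m\to\infty$ and using (2.1), we obtain
$$\phi(z_n,z)\le\phi(z,x_n)-\lim_m\phi(z,x_m)\to0.$$
Therefore $z_n\to z$. □

**Theorem 3.2.** *Suppose that a control has a relay and satisfies $\sup\alpha_{n,0}<1$. Then there is an admissible problem with $E=C=\ell^2$ for which $\{x_n\}$ does not converge weakly.*

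*Proof.* It suffices to satisfy the hypotheses of Lemma 2.6 with a sequence that has two weak cluster points. Put $\bar\alpha_n=1-\alpha_{n,0}$, so that $\inf\bar\alpha_n>0$.

**Case 1: (2.4) fails.** Choose successive pairs of adjacent intervals $I_m,I_m'$ on which $r_n<8^{-m}$, and whose sums $t_m=\sum_{I_m}r_n$ and $t'_m=\sum_{I'_m}r_n$ lie in $[2^m,2^m+1]$. Let $\eta_n$ equal $1/t_m$ on $I_m$, $-1/t_m'$ on $I_m'$, and $0$ elsewhere. Then $\xi_n=\sum_{l\le n}r_l\eta_l$ rises to $1$ on $I_m$, returns to $0$ on $I'_m$, and vanishes elsewhere.

In $Y=\mathbb R^2$ put $Q_i=\mathbb R\times\{0\}$ and
$$y_n=(\xi_n,\eta_n),\qquad v_n=(-\eta_n,\xi_n),\qquad w_{n,i}=\bar\alpha_n^{-1}\,(0,\ \eta_{n+1}-\eta_n+r_{n+1}\xi_{n+1}).$$
We have $\eta_n\to0$ and $\sum(\eta_{n+1}-\eta_n)^2<\infty$. The sum of $r_n^2$ over all the chosen intervals is also finite. So Lemma 2.6 applies with $e_n=0$ and $Z_i=\emptyset$. Both $(0,0)$ and $(1,0)$ are cluster points of $\{y_n\}$.

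**Case 2: (2.4) holds** with constants $\kappa$ and $L$. By Lemma 2.3, $j_k\neq0$ infinitely often. After deleting initial terms we may assume $j_1\neq0$. Apply Lemma 2.7.

Let $\Gamma_0$ be the segment $[0,q_1]$. Put $\Lambda_0=\{j_1\}$ and $\Lambda_l=\{j_l,j_{l+1}\}$ for $l\ge1$. For $0\le i\le N$, let $Q_i$ be the closed convex hull of $0$ and the cells $\Gamma_l$ with $i\notin\Lambda_l$. By (P2), (P3) and (P5),
$$q_1,\ b_k,\ c_k\text{ are nonnegative on all cells},\qquad P_k\text{ is nonnegative on }Q_{i_k}, \tag{3.13}$$
where vectors are regarded as functionals.

We shall choose $d_n,w_{n,i}\in H$ and follow the recursion
$$z_1=0,\qquad y_n=z_n+r_nd_n,\qquad z_{n+1}=y_n+\sum_{i=1}^N\alpha_{n,i}w_{n,i}.$$
The *cost* of index $n$ is $r_n^2\|d_n\|^2+\sum_{i\ge1}\alpha_{n,i}\|w_{n,i}\|^2$. Each of the following moves, made for all $n$ in an interval $B$, produces the total displacement $\xi$. Moves by the zero vector are omitted.

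- A *common move* adds $\xi/\sum_{l\in B}\bar\alpha_l$ to every $w_{n,i}$. Its cost is $\|\xi\|^2/\sum_{l\in B}\bar\alpha_l$.
- An *$i$-move*, for $i\ge1$, adds $\xi/\mu_i(B)$ to $w_{n,i}$. Its cost is $\|\xi\|^2/\mu_i(B)$.
- A *$0$-move* with parameter $\eta>0$ adds $\min\{r_n,\eta\}\,\xi/(r_nt)$ to $d_n$, where $t=\sum_{l\in B}\min\{r_l,\eta\}$. Its cost is at most $\eta\|\xi\|^2/t$.

The sequence makes tours $m=1,2,\dots$ from $0$ to $0$. Successive tours are separated by at least one index. Outside the tours, all $d_n$, $w_{n,i}$ and $y_n$ vanish.

*The outward part of tour $m$.* Choose $k^*\ge m$ with $j_{k^*}\ne0$. Take the intervals $B_k$ of Definition 2.2 for a large integer $m'>\max\{k^*,1/\kappa\}$, so that they lie after the previous tour. On $B_0$ make a common move by $q_1$. On $B_k$, for $1\le k<k^*$, do the following simultaneously.

- Make an $i_k$-move by $\tau_k\sigma_kP_k$, with $\eta=1/m'$ if $i_k=0$.
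- If $0\in\Lambda_k$, add $c_k/L$ to every $d_n$. By (R1) and (2.4), this produces a displacement $\theta c_k$ with $\theta\in[0,1]$, at a cost of at most $\|c_k\|^2/m'$. If $0\notin\Lambda_k$, put $\theta=0$.
- Make a common move by $b_k+(1-\theta)c_k$.

Then $y_n\in\Gamma_k$ for $n\in B_k$, and $z_n=q_{k+1}$ at the first index after $B_k$. By (R2), a $0$-move on $B_k$ contributes $\sigma P_k$ to $d_n$ with $0\le\sigma\le\sigma_k$.

By (R1) and (R2), we can take $m'$ so large that the total cost is at most $2^{-m}$, all $\|w_{n,i}\|\le1$, and
$$\sum_{k<k^*:\ i\in\Lambda_k}\mu_i(B_k)\le2^{-m}\qquad(1\le i\le N). \tag{3.14}$$

*The return part of tour $m$.* The points $q_l$ with $l\geq k^*$ and $j_l\ne0$ form a weakly null sequence. By Mazur's theorem, some average $y^*=h^{-1}\sum_{\nu=1}^hq_{l_\nu}$ of these points, with repetitions allowed, has norm at most $2^{-m}$. Repeating the whole list makes $h$ as large as we wish without changing $y^*$ or the set of indices.

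Regard $q_{k^*}$ as the average of $h$ copies of itself, and take the copies to $q_{l_1},\dots,q_{l_h}$ one at a time. That is, for each $\nu$ and for $k=k^*,\dots,l_\nu-1$, make an $i_k$-move by $\tau_k\sigma_kP_k/h$ and then a common move by $(b_k+c_k)/h$. Finish with a common move by $-y^*$. These moves occupy successive intervals.

Before the last move, $y_n$ is the average of $h-1$ points $q_l$ with $j_l\ne0$ and one point of a cell. All the indices involved lie in a finite set independent of $h$. By (P5) we can fix $h$ so large that
$$\langle P_k,y_n\rangle\ge0\qquad\text{for every }k\ge1\text{ with }i_k=0. \tag{3.15}$$
This remains true during the last move, where $y_n\in[0,y^*]$.

By (R2) and (2.3), $\sum_n\alpha_{n,i}=\infty$ for $i\in S\setminus\{0\}$, and $\sum_n\min\{r_n,1\}=\infty$ if $0\in S$. Use $\eta=1$ in the $0$-moves, and take the intervals so long that the total cost is at most $2^{-m}$ and all $\|d_n\|,\|w_{n,i}\|\le1$. We also require that each vector $d_n=\sigma P_k$ in a $0$-move satisfies
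$$L\sigma\langle P_k,y\rangle+\langle c_l,y_n\rangle\ge0\qquad(l\ge1,\ y\in\Gamma_l). \tag{3.16}$$
This holds once $\sigma$ is small enough. Indeed, by (P2) and (P3) only the finitely many $l<k$ matter. For these, $c_l$ has a positive minimum on the convex hull of the finitely many cells involved. On the outward part, (3.16) holds for the contribution $\sigma P_k$ by (P2) and (P4).

*Monotonicity.* Write $d_n=d_n'+d_n''$, where $d'_n$ is the contribution of a $0$-move and $d_n''$ is $0$ or some $c_l/L$. We claim that
$$\langle d_n',y_t\rangle+\langle d_t'',y_n\rangle\ge0\qquad\text{for all }n,t.$$
The second term is nonnegative by (3.13). If the first is negative, then (3.13) and (3.15) force $t$ to lie in an outward interval $B_l$ with $0\in\Lambda_l$. Then $l\ge1$, $y_t\in\Gamma_l$ and $d_t''=c_l/L$, so (3.16) proves the claim. Adding the same inequality with $n$ and $t$ exchanged gives
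$$\langle d_n,y_t\rangle+\langle d_t,y_n\rangle\ge0. \tag{3.17}$$

*Application of Lemma 2.6.* Let $Y$ be the orthogonal sum of $H$ and countably many further copies $\iota_m(H)$. For $n$ in tour $m$ put
$$\tilde y_n=y_n+\iota_my_n,\qquad v_n=-d_n+\iota_md_n,$$
and let both vanish outside the tours. If $n$ or $n+1$ belongs to tour $m$, put
$$\tilde w_{n,i}=w_{n,i}+\bar\alpha_n^{-1}\iota_m(y_{n+1}+r_{n+1}d_{n+1}-y_n).$$
Otherwise put $\tilde w_{n,i}=0$. We check the hypotheses for $\tilde y_n,v_n,\tilde w_{n,i}$.

Hypothesis (1) is the recursion. The costs are summable, and
$$\|y_{n+1}+r_{n+1}d_{n+1}-y_n\|\le\sum_{i\ge1}\alpha_{n,i}\|w_{n,i}\|+2r_{n+1}\|d_{n+1}\|.$$
This gives (2), and with (P1) it shows that the three sequences are bounded.

The inner product $\langle v_n,\tilde y_t\rangle$ is $0$ if $n$ and $t$ lie in the same tour, and is $-\langle d_n,y_t\rangle$ otherwise. So (3) follows from (3.17).

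By (3.13), hypothesis (4) holds with $e_n=0$ except during the last move of a tour. Let $R$ bound the norms of the points of the cells. On the interval $B$ of that move take $e_n=R\|y^*\|/\sum_{l\in B}\bar\alpha_l$. These errors add up to at most $R\,2^{-m}/\inf\bar\alpha_n$.

For (5), let $Z_i$ be the union, over all tours, of the outward intervals $B_k$ with $i\in\Lambda_k$. Then $\mu_i(Z_i)<\infty$ by (3.14). If $n\notin Z_i$, either $y_n\in Q_i$ or $n$ lies in a return part. On the return part of tour $m$, the point $y_n$ lies in the convex hull of $0$ and the cells $\Gamma_l$ with $l\ge m$. By (P1), these points tend weakly to $0\in Q_i$. The components $\iota_my_n$ are also weakly null. This proves (5).

Finally, $z_n$ takes each of the values $0$ and $q_1$ infinitely often, and $y_n-z_n\to0$. So $0$ and $q_1\ne0$ are weak cluster points of $\{\tilde y_n\}$. □

The two theorems give the announced criterion.

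**Corollary 3.3.** *For a control with $0<\inf\alpha_{n,0}\le\sup\alpha_{n,0}<1$, the following are equivalent.*

1. *For every admissible problem, $x_n\rightharpoonup z\in\mathcal F$, where $z=\lim\Pi_{\mathcal F}x_n$.*
2. *For every admissible problem with $E=C=\ell^2$, the sequence $\{x_n\}$ converges weakly to a point of $\mathcal F$.*
3. *The control has no relay and satisfies (3.1).*

*Proof.* In view of Theorems 3.1 and 3.2, it remains to derive (3.1) from statement (2). Let $u_1\neq0$. If $f(x,y)=\langle x,y-x\rangle$ and every $T_i$ is the identity, then $x_n=u_1\prod_{l\le n}(1+r_l)^{-1}$. If $f=0$, $T_ix=x/2$ for one index $i$, and the other mappings are the identity, then $x_n=u_1\prod_{l<n}(1-\alpha_{l,i}/2)$. In both cases $\mathcal F=\{0\}$, and convergence to $0$ forces the corresponding series to diverge. □

**Remark 3.4.** Under the hypotheses of Theorem 2.1, (R1) is impossible for large $m$, while (3.1) and $\liminf\alpha_{n,0}>0$ hold. So Theorem 3.1 contains Theorem 2.1.

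When one family of parameters is kept as in [9], the hypotheses can be checked directly.

**Corollary 3.5.** *Let the weights satisfy (b), and let $r_n>0$ be arbitrary. The conclusion of Theorem 2.1 holds for every admissible problem if and only if $\sum r_n=\infty$ and (2.4) holds. In particular, it fails for some problem whenever $r_n\to0$.*

*Proof.* Condition (b) implies the hypothesis of Corollary 3.3. It also forces $j_k=0$ for all $k$ in any relay. By Lemma 2.3, there is no relay exactly when (2.4) holds. If $r_n\to0$, then (2.4) implies $\sum r_n<\infty$. □

**Corollary 3.6.** *Suppose that $\inf r_n>0$, $\liminf\alpha_{n,0}>0$, and $\sum_n\alpha_{n,i}=\infty$ for $1\le i\le N$. The conclusion of Theorem 2.1 holds for every admissible problem in each of the following cases.*

1. *For all $i,j\ge1$, either $\alpha_{n,i}=O(\alpha_{n,j})$ or $\alpha_{n,j}=O(\alpha_{n,i})$. This includes $\alpha_{n,i}=n^{-s_i}/(N+1)$ with $0\le s_i\le1$.*
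2. *$N=2$ and $\limsup\alpha_{n,0}<1$.*

*Proof.* Suppose there is a relay. Since $\inf r_n>0$, every $j_k$ is nonzero. In case (1), choose $i\in S\setminus\{0\}$ with $\alpha_{n,i}=O(\alpha_{n,j})$ for all $j\in S\setminus\{0\}$. In case (2), $\mu_1(B_k)+\mu_2(B_k)\to\infty$ as $m\to\infty$, so (R1) forces $j_k=j_{k+1}$; let $i$ be this constant value.

In both cases (R1) gives $\mu_i(B_k)\to0$ for each $k\geq1$. This contradicts (R2) and (2.3). So Theorem 3.1 applies. □

**Remark 3.7.** Step sizes and weights cannot be tested separately. Let $N=2$, and divide the positive integers into successive intervals $I_l$ with $|I_l|=l$. Put $r_n=1$ on $I_l$ for $l\equiv1\pmod4$, and $r_n=2^{-n}$ elsewhere. Let $\alpha_{n,0}=1/2$. Give the remaining weight to $T_2$ on $I_l$ for $l\equiv3\pmod 4$, and to $T_1$ elsewhere.

These step sizes work with constant positive weights, by Corollary 3.5. These weights work with constant step sizes, by Corollary 3.6(2). Together they satisfy (3.1), but they have a relay with $S=\{0,2\}$. To see this, take $B_k=I_{4l+k}$ with $l$ large, and let $(i_k,j_k,\tau_k)$ repeat the cycle
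$$(0,2,1),\quad(0,2,0),\quad(2,0,1),\quad(2,0,0).$$
By Theorem 3.2, weak convergence fails for some problem.

**Remark 3.8.** The mappings built in Lemma 2.6 are relatively nonexpansive but need not be continuous. Necessity is therefore asserted for the class of problems in Theorem 2.1, and not for smaller classes such as nonexpansive mappings. We do not give a necessary and sufficient condition for controls in which $\alpha_{n,0}$ approaches $0$ or $1$.
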